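\documentclass[11pt,a4paper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\XSet}{{\mathcal X}}
\newcommand{\USet}{{\mathcal U}}
\newcommand{\ZSet}{{\mathcal Z}}
\newcommand{\TSet}{{\mathcal T}}
\newcommand{\SSet}{{\mathcal S}}
\newcommand{\DSet}{{\mathcal D}}
\newcommand{\ESet}{{\mathcal E}}
\newcommand{\VSet}{{\mathcal V}}
\newcommand{\WSet}{{\mathcal W}}
\newcommand{\HSet}{{\mathcal H}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ol}[1]{\overline{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\LARGE\textbf{\textsf{On the best possible domain of attraction\\[1mm] of ADMM-based MPC}}}
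\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Real-time ADMM implements model predictive control (MPC) with a fixed number of iterations per time step, linear warm starts, and a linear initialization. This paper asks how large its domain of attraction can be made by designing the horizon and these linear maps. The setting is that of undisturbed, stabilizable linear systems with hard, symmetric box constraints on states and inputs. We first show that, with one iteration per step, essentially only the very first input limits the domain. We then prove that one iteration can cover the set of all stabilizable states scaled by any factor below $1/(1+\lambda_m)$, where $m$ is the number of inputs and $\lambda_m\le\sqrt m$ is the maximal projection constant. This factor is optimal, and it depends neither on the state dimension nor on the dynamics. For a single input it equals $1/2$, and no fixed number of iterations guarantees more. Since the construction may need a very long horizon, we finally give two weaker guarantees for states that are stabilizable within a given number of steps. They need a quasi-polynomial horizon (for Gaussian initial states, fixed $m$, and fixed accuracy) and a polynomial horizon, respectively.

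\section{Introduction}

Linear model predictive control (MPC) requires the solution of a quadratic program (QP) at every sampling instant. When the hardware is too slow for this, the solver is stopped after a fixed number $M$ of iterations, and its last iterate is used to start the next run \cite{Diehl2005}. Schulze Darup and Book \cite{SDB}, building on \cite{SDBG}, analyzed such real-time iterations for the alternating direction method of multipliers (ADMM). A distinctive feature of their scheme is that the warm start and the initialization are arbitrary linear maps, which are left to the designer. They certify stability and constraint satisfaction on a set where the closed loop is linear, and they compare $81$ parametrizations in simulations. For $M=1$, the share of converging trajectories ranges from $13\%$ to $97\%$. This raises the question of what the \emph{best} parametrization achieves.

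The existing stability theory does not answer this question. The results in \cite{LiaoMcPherson2020,Zanelli2021} and their counterpart for ADMM in \cite{Srikanthan2024} need sufficiently many iterations or sufficiently fast sampling, depending on the plant, and a first iterate close to the optimizer. Schemes that tolerate any number of iterations start from a feasible input sequence \cite{Scokaert1999} or relax the constraints \cite{Feller2017}. Linear update matrices have been optimized for a large invariant set in \cite{Cannon2005}, but linear decision rules are known to lose a factor that grows with the dimension in related problems \cite{Bertsimas2012}. Finally, MPC laws can be represented or approximated by neural networks \cite{Karg2020,Lupu2024,Li2026}, whose layers are all evaluated within one sampling period. To our knowledge, no published guarantee for a fixed $M$, hard constraints, and a linear initialization is independent of the plant and its dimension.

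In this paper, we find the optimal guarantee of this kind for the controller from \cite{SDB} with $M=1$. We consider stabilizable systems without disturbances and with symmetric box constraints. The reference is the set $\SSet_\infty$ of states that \emph{some} input sequence steers to the origin within the constraints. We show that one iteration per step can cover $\gamma\SSet_\infty$ for every
$$
\gamma<\frac{1}{1+\lambda_m},
$$
where $\lambda_m$ is the maximal projection constant in dimension $m$, the number of inputs (Thm.~\ref{thm:main}). The threshold is $1/2$ for one input and $3/7$ for two, however large or unstable the plant is. It cannot be improved for any $m$. For $m=1$, it cannot even be improved by any larger fixed $M$ (Thm.~\ref{thm:sharp}). In contrast, a closed loop that remains linear may cover only a multiple of order $n^{-1/2}$ for a single-input plant with $n$ states (Prop.~\ref{prop:linear}).

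These results describe the limits of the controller class and are not a tuning recipe. Our warm starts are designed offline and are not shifts. The iterates do not track the optimizer of the QP, and we do not bound the closed-loop cost. Moreover, Theorem~\ref{thm:main} does not bound the horizon. Two further theorems do so in exchange for weaker conclusions.

Section~\ref{sec:background} recalls the scheme and defines the relevant sets. Section~\ref{sec:realization} identifies the controllers that one iteration can realize, and Section~\ref{sec:domains} describes their domains of attraction. The optimal guarantee is proved in Section~\ref{sec:guarantee}. Shorter horizons are the subject of Section~\ref{sec:horizons}. Section~\ref{sec:benchmark} revisits the benchmark from \cite{SDB}, and Section~\ref{sec:conclusions} concludes.

\subsection*{Notation}

We write $\|\cdot\|_\infty$ for the maximum norm and for the induced matrix norm, i.e., the largest absolute row sum. The Euclidean projection onto a box $\ZSet$ is $\proj_\ZSet$, and $\sat$ is the projection onto the cube $[-1,1]^p$ of the appropriate dimension. A \emph{projector} onto a subspace is any idempotent linear map with this range. Symmetry of sets refers to the origin. The letter $C$ without an index and the constants in $O(\cdot)$ are absolute.

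\section{Background on real-time ADMM and stabilizable sets}
\label{sec:background}

The plant is
\begin{equation}
\label{eq:system}
x(k+1)=Ax(k)+Bu(k),\qquad x(0)=x_0,
\end{equation}
with $x(k)\in\R^n$ and $u(k)\in\R^m$. A trajectory is \emph{admissible} if, for all $k$,
\begin{equation}
\label{eq:constraints}
x(k)\in\XSet:=\{x\,|-\ol x\le x\le\ol x\},\qquad u(k)\in\USet:=\{u\,|-\ol u\le u\le\ol u\}.
\end{equation}
The stage cost of the MPC is $x^\top Qx+u^\top Ru$. The following assumption applies throughout.

\begin{assum}
\label{ass:standing}
The pair $(A,B)$ is stabilizable, $R$ is positive definite, and $Q$ is positive semi-definite with $(A,Q)$ detectable. The boxes are symmetric as in~\eqref{eq:constraints}, with positive and finite bounds.
\end{assum}

Let $P$ and $K$ be the Riccati solution and the gain of the linear quadratic regulator (LQR), so that $A+BK$ is Schur stable. For a horizon $N$, the predictions $\hat u(0),\hat x(1),\dots,\hat u(N-1),\hat x(N)$ are stacked in $z\in\R^q$. The QP minimizes $\frac12z^\top Hz$ with $H:=2\,\mathrm{diag}(R,Q,\dots,R,Q,R,P)$, subject to the dynamics $Gz=Fx$ and to $z\in\ZSet:=(\USet\times\XSet)^N$. The solutions of $Gz=Fx$ are the vectors
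$$
z=\Phi x+\Psi\sigma,
$$
where $\sigma\in\R^{Nm}$ collects the predicted inputs and the two terms are the free and the forced response. The matrices $C_\sigma$, $C_u$, and $C_1$ extract $\sigma$, $\hat u(0)$, and $\hat x(1)$ from $z$.

For a penalty $\rho>0$, the ADMM iteration from \cite{Jerez2014} and \cite[Sect.~2]{SDB} reads
\begin{subequations}
\label{eq:admm}
\begin{align}
\label{eq:sIter}
s^{(j+1)}&:=Yx+\Theta z^{(j)}+(I-\Theta)\mu^{(j)}/\rho,\\
z^{(j+1)}&:=\proj_\ZSet\big(s^{(j+1)}\big),\qquad
\mu^{(j+1)}:=\rho\big(s^{(j+1)}-z^{(j+1)}\big),
\end{align}
\end{subequations}
where
\begin{equation}
\label{eq:Theta}
\Theta:=\rho\,\Psi\big(\Psi^\top(H+\rho I)\Psi\big)^{-1}\Psi^\top,\qquad Y:=\Phi-\Theta(H+\rho I)\Phi/\rho.
\end{equation}
These two matrices are called $\rho E_{11}$ and $E_{12}F$ in \cite{SDB}. We have $GY=F$, and the range of $\Theta$ is $\ker G$. Moreover, $I-\Theta$ is invertible, as observed in \cite{SDB}. Indeed, $\Theta v=v$ gives $v=\Psi\sigma$ with $\Psi^\top H\Psi\sigma=0$, and hence $\sigma=0$ because $R$ is positive definite.

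At time $k$, the controller performs $M\ge1$ iterations with $x=x(k)$ and applies $u(k)=C_uz^{(M)}(k)$. It is started by
\begin{equation}
\label{eq:updates}
\begin{aligned}
z^{(0)}(k+1)&=D_zz^{(M)}(k), &\qquad z^{(0)}(0)&=D_0x_0,\\
\mu^{(0)}(k+1)&=D_\mu\mu^{(M)}(k), & \mu^{(0)}(0)&=D_0'x_0.
\end{aligned}
\end{equation}
A \emph{parametrization} is a choice of $M$, $N$, $\rho$, and the four matrices in~\eqref{eq:updates}. Our constructions use $D_0'=0$ as in \cite{SDB}, while our counterexamples allow any $D_0'$. The closed loop has the augmented state $(x,z^{(0)},\mu^{(0)})$. It is linear near the augmented origin, where the projection is inactive, and we call the parametrization \emph{stable} if these linear dynamics are Schur stable. The \emph{domain of attraction} $\DSet$ consists of all $x_0$ for which the closed-loop trajectory is admissible and the augmented state tends to zero.

Every such domain lies in the set $\SSet_\infty$ of initial states of admissible trajectories with $x(k)\to0$. This set is convex, symmetric, and bounded. To approximate it, we fix a symmetric polytope $\TSet$ with the origin in its interior from which the LQR is admissible. A small box will do. A \emph{plan} $\ub=(u_0,\dots,u_{T-1})$ of length $T$ is admissible for $x$ if the resulting trajectory satisfies~\eqref{eq:constraints} for $k<T$ and ends in $\TSet$. This condition has the form
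\begin{equation}
\label{eq:Gamma}
\|\Gamma(x,\ub)\|_\infty\le1
\end{equation}
with an injective linear map $\Gamma$ into $\R^{q_T}$. If $\TSet$ is a box, then $q_T=T(n+m)+n$. The states that have an admissible plan form the unit ball $\SSet_T\subseteq\SSet_\infty$ of the norm
$$
\|x\|_T:=\min_{\ub}\|\Gamma(x,\ub)\|_\infty .
$$
Note that $T$ belongs to the reference set, whereas $N$ belongs to the controller.

Each point of $\SSet_\infty$ lies in $\SSet_T$ for all large $T$. For $0<\theta<\theta'$, the closure of $\theta\SSet_\infty$ is a compact subset of the interior of $\theta'\SSet_\infty$. It is therefore contained in the convex hull of finitely many points of $\theta'\SSet_\infty$, and we obtain
\begin{equation}
\label{eq:exhaust}
\theta\SSet_\infty\subseteq\theta'\SSet_T\qquad\text{for all large }T.
\end{equation}

\section{Controllers realized by one iteration}
\label{sec:realization}

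For $M=1$, we abbreviate the iterates $s^{(1)}(k)$ and $z^{(1)}(k)$ by $s(k)$ and $z(k)$. Although $Y$ and $\Theta$ are dictated by the QP, the warm start gives complete control over the predicted inputs.

\begin{prop}
\label{prop:realization}
Let $M=1$, $N\ge1$, and $\rho>0$. For all $V_0,V_x\in\R^{Nm\times n}$ and $V_s,V_z\in\R^{Nm\times Nm}$, there exist $D_z$, $D_\mu$, and $D_0$ such that, with $D_0'=0$, the closed loop satisfies $s(k)=\Phi x(k)+\Psi\sigma(k)$, where $\sigma(0)=V_0x_0$ and
\begin{equation}
\label{eq:sigma}
\sigma(k+1)=V_x\,x(k+1)+V_s\,\sigma(k)+V_z\,\proj_{\USet^N}(\sigma(k)).
\end{equation}
For an arbitrary initial augmented state, the formula for $s(k)$ and~\eqref{eq:sigma} hold for $k\ge1$.
\end{prop}

\begin{proof}
Let $\Delta:=\Phi+\Psi V_x-Y$ and
$$
\Lambda_s:=\Delta(C_1-BC_u)+\Psi V_sC_\sigma,\qquad \Lambda_z:=\Delta BC_u+\Psi V_zC_\sigma .
$$
The columns of these matrices and of $\Phi+\Psi V_0-Y$ lie in $\ker G$, which is the range of $\Theta$. We can thus choose
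$$
\Theta D_0=\Phi+\Psi V_0-Y,\qquad \Theta D_z=\Lambda_s+\Lambda_z,\qquad D_\mu=(I-\Theta)^{-1}\Lambda_s .
$$
Then, \eqref{eq:admm} and~\eqref{eq:updates} give $s(0)=\Phi x_0+\Psi V_0x_0$ and
\begin{equation}
\label{eq:sRecursion}
s(k+1)=Yx(k+1)+\Lambda_ss(k)+\Lambda_zz(k).
\end{equation}
In particular, $Gs(k)=Fx(k)$ holds for $k=0$, and it holds for $k\ge1$ regardless of the initial augmented state. This equation implies $Ax(k)=(C_1-BC_u)s(k)$, and consequently
$$
x(k+1)=(C_1-BC_u)s(k)+BC_uz(k).
$$
Hence, the terms with $\Delta$ in~\eqref{eq:sRecursion} add up to $\Delta x(k+1)$. With $\sigma(k):=C_\sigma s(k)$ and $C_\sigma z(k)=\proj_{\USet^N}(\sigma(k))$, the claim follows.
\end{proof}

Only the first block of $\sigma$ acts on the plant. The other blocks are free to carry a computation that advances by one projection per time step. To make this precise, we say that $f$ is computed by a \emph{network} of depth $D$ if
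\begin{equation}
\label{eq:network}
h_0=W_0x,\qquad h_{j+1}=W_{j+1}h_j+W_{j+1}'\,\sat(h_j),\qquad f(x)=h_D
\end{equation}
for suitable matrices. The \emph{size} $w$ of the network is the total dimension of $h_0,\dots,h_{D-1}$. There are no offsets in~\eqref{eq:network}, so $f$ is odd. The result will be available only at time $D$, which is why the earlier inputs have to be simple.

\begin{prop}
\label{prop:pipeline}
Let a network of depth $D\in\{1,\dots,T\}$ and size $w$ compute a plan $f(x)=(f_0(x),\dots,f_{T-1}(x))$. Assume that either
\begin{enumerate}
\item[(i)] $f_0,\dots,f_{D-1}$ are linear, or
\item[(ii)] $D=1$ and $f_0(x)=\proj_\USet(Lx)$ for some matrix $L$.
\end{enumerate}
Then, for every $\rho>0$ and $N\ge T+w+Dn$, there is a stable parametrization with $M=1$ such that $x_0\in\DSet$ whenever $f(x_0)$ is admissible for $x_0$.
\end{prop}

\begin{proof}
Let $x^f(k)$ be the trajectory from $x_0$ under the plan $f(x_0)$. Put $v_k:=f_k(x_0)-Kx^f(k)$ for $k<T$ and $v_k:=0$ for $k\ge T$. In case (ii), replace $v_0$ by $(L-K)x_0$. Then, $v_0,\dots,v_{D-1}$ are linear in $x_0$, and all later $v_k$ are linear in $x_0$, $h_{D-1}$, and $\sat(h_{D-1})$.

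We now specify~\eqref{eq:sigma}. Let $\sigma_0,\dots,\sigma_{T-1}\in\R^m$ be the first blocks of $\sigma$. Among the remaining entries, we reserve one group for each pair $(x_0,h_j)$ with $j<D$ and set the others to zero. Every number in a group is stored multiplied by the bound of its entry, so that the projection evaluates $\sat$. Group $0$ is initialized with $(x_0,h_0)$ and updated to zero. Group $j+1$ is initialized with zero and updated from group $j$ according to~\eqref{eq:network}. Thus, group $j$ holds $(x_0,h_j)$ at time $j$ and is zero at all other times.

For $i<T$, let $b_i(k)$ be the linear function of the last group and its projection that produces $v_{D+i}$. It vanishes unless $k=D-1$. We initialize $\sigma_i(0)=v_i$ for $i<D$ and $\sigma_i(0)=0$ for $i\ge D$, and we update
$$
\sigma_i(k+1)=\sigma_{i+1}(k)+b_i(k),
$$
where the first term is omitted for $i=T-1$. In addition, we add $Kx(k)$ to $\sigma_0(k)$ at every time $k$. All these rules are covered by Proposition~\ref{prop:realization}, and they lead to
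$$
u(k)=\proj_\USet(Kx(k)+v_k).
$$
If $f(x_0)$ is admissible, induction gives $u(k)=f_k(x_0)$ for $k<T$. Afterwards, the LQR acts from $x(T)\in\TSet$. The trajectory is therefore admissible, and $x(k)$, $\sigma(k)$, $s(k)$, and the augmented state tend to zero.

Finally, consider the dynamics with inactive projection and any initial augmented state. All blocks except $\sigma_0$ vanish after finitely many steps, after which $x(k+1)=(A+BK)x(k)$. Hence, the parametrization is stable.
\end{proof}

\section{Attainable domains of attraction}
\label{sec:domains}

By Proposition~\ref{prop:pipeline}, a network of depth one can determine all inputs but the first. Such networks are universal approximators (see \cite{Pinkus1999} for the classical argument by ridge functions, which we adapt to the absence of offsets). This determines the attainable domains up to an arbitrarily small margin.

\begin{thm}
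\label{thm:domains}
For $L\in\R^{m\times n}$ and $\theta\in(0,1]$, let
$$
\Omega(L,\theta):=\{x\in\XSet\,|\,Ax+B\,\proj_\USet(Lx)\in\theta\SSet_\infty\}.
$$
Every parametrization with $M=1$ satisfies $\DSet\subseteq\Omega(L,1)$ for some $L$. Conversely, for every $L$, $\theta<1$, $\rho>0$, and every sufficiently large $N$, there is a stable parametrization with $M=1$ and $\Omega(L,\theta)\subseteq\DSet$.
\end{thm}

\begin{proof}
The first claim holds because $s(0)$ is linear in $x_0$ and because $x_0\in\DSet$ requires $x(1)\in\SSet_\infty$.

For the converse, fix $\theta<\theta'<\theta''<1$ and choose $T$ according to~\eqref{eq:exhaust}. Each point of $\theta'\SSet_T$ has a neighborhood on which one constant plan $\ub$ satisfies $\|\Gamma(x,\ub)\|_\infty\le\theta''$. By convexity, a partition of unity yields a continuous map $\kappa$ with $\|\Gamma(x,\kappa(x))\|_\infty\le\theta''$ on $\theta'\SSet_T$. Passing to $(\kappa(x)-\kappa(-x))/2$, we may take $\kappa$ to be odd. Consequently,
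$$
g(x):=\kappa\big(Ax+B\,\proj_\USet(Lx)\big)
$$
is continuous and odd on the set of all $x\in\XSet$ for which the argument of $\kappa$ lies in $\theta'\SSet_T$. This set is compact and symmetric, and it contains $\Omega(L,\theta)$.

On this set, each component of $g$ is a uniform limit of odd polynomials. By polarization, an odd polynomial is a linear combination of odd powers of linear forms $t=a^\top x$. On a bounded interval, an odd power of $t$ is a uniform limit of odd piecewise linear functions, and these are linear combinations of the functions $\sat(t/\tau)$ with $\tau>0$. Hence, some network of depth one computes a map $\tilde g$ with $\|\Gamma(0,\tilde g(x)-g(x))\|_\infty\le1-\theta''$ on $\Omega(L,\theta)$. The plan $(\proj_\USet(Lx),\tilde g(x))$ of length $T+1$ is then admissible on $\Omega(L,\theta)$. It is computed by a network of depth one, and case (ii) of Proposition~\ref{prop:pipeline} completes the proof.
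\end{proof}

\section{The optimal guarantee}
\label{sec:guarantee}

Theorem~\ref{thm:domains} reduces the design to a one-step problem: how much is lost by a single input that is linear up to saturation? The answer involves a classical constant. For a subspace $\VSet\subseteq\R^p$, let $\lambda(\VSet)$ be the smallest norm $\|\Pi\|_\infty$ of a projector $\Pi$ onto $\VSet$. The \emph{maximal projection constant} is
$$
\lambda_m:=\sup\{\lambda(\VSet)\,|\,\VSet\subseteq\R^p,\ \dim\VSet=m,\ p\ge m\}.
$$
The Kadec--Snobar theorem states that $\lambda_m\le\sqrt m$ \cite{Kadec1971}. In particular, $\lambda_1=1$. It is also known that $\lambda_2=4/3$ \cite{Chalmers2010}.

\begin{thm}
\label{thm:main}
Let Assumption~\ref{ass:standing} hold and let $0<\gamma<1/(1+\lambda_m)$. For every $\rho>0$ and every sufficiently large $N$, there is a stable parametrization with $M=1$ such that $\gamma\SSet_\infty\subseteq\DSet$.
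\end{thm}

The proof rests on the following lemma, which is Lebesgue's estimate for approximation by a projector, applied to a quotient norm. It shows that fixing the first $D$ inputs linearly costs a factor of at most $1+\sqrt{Dm}$, whatever the dynamics are. We need $D>1$ in Section~\ref{sec:horizons}.

\begin{lem}
\label{lem:prefix}
Let $1\le D\le T$. There exist $L_0,\dots,L_{D-1}\in\R^{m\times n}$ such that every $x\in\R^n$ has a plan $\ub$ with $u_k=L_kx$ for $k<D$ and
$$
\|\Gamma(x,\ub)\|_\infty\le(1+\lambda_{Dm})\|x\|_T .
$$
\end{lem}

\begin{proof}
For $v\in\R^{Dm}$, let $\|(x,v)\|_\ast$ be the minimum of $\|\Gamma(x,\ub)\|_\infty$ over all plans that begin with $v$. This is a norm on $\R^{n}\times\R^{Dm}$ whose unit ball is a polytope. The space thus embeds isometrically into some $(\R^p,\|\cdot\|_\infty)$. Restricting a projector of $\R^p$, we obtain a projector $\Pi$ onto $\{0\}\times\R^{Dm}$ of norm at most $\lambda_{Dm}$. The vector $(I-\Pi)(x,v)$ does not depend on $v$, and its first component is $x$. Hence, it equals $(x,L_0x,\dots,L_{D-1}x)$ for some matrices $L_k$. Its norm is at most $(1+\lambda_{Dm})\|(x,v)\|_\ast$ for every $v$, and minimizing over $v$ proves the claim.
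\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Choose $\gamma'>\gamma$ with $\theta:=\gamma'(1+\lambda_m)<1$, and choose $T$ with $\gamma\SSet_\infty\subseteq\gamma'\SSet_T$. By Lemma~\ref{lem:prefix} with $D=1$, every $x\in\gamma\SSet_\infty$ has a plan $\ub$ with $u_0=L_0x$ such that $\ub/\theta$ is admissible for $x/\theta$. Thus, $L_0x\in\USet$ and $Ax+BL_0x\in\theta\SSet_\infty$. This shows $\gamma\SSet_\infty\subseteq\Omega(L_0,\theta)$, and Theorem~\ref{thm:domains} applies.
\end{proof}

We next show that Theorem~\ref{thm:main} is optimal in two senses.

\begin{thm}
\label{thm:sharp}
The following statements hold with plants that satisfy Assumption~\ref{ass:standing}, and for all weights $Q\succeq0$ and $R\succ0$.
\begin{enumerate}
\item[(a)] For every $m$ and $\gamma>1/(1+\lambda_m)$, there is a plant with $m$ inputs such that $\gamma\SSet_\infty\not\subseteq\DSet$ for every parametrization with $M=1$.
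\item[(b)] For every $M$ and $\gamma>1/2$, there is a plant with one input such that $\gamma\SSet_\infty\not\subseteq\DSet$ for every parametrization with $M$ iterations.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume $\gamma\le1$. Both parts use a plant with the state $x=(a,b)\in\R^p\times\R^p$ and
\begin{equation}
\label{eq:hardPlant}
a(k+1)=0,\qquad b(k+1)=a(k)+Eu(k),\qquad \|a\|_\infty\le\ol a,\qquad\|b\|_\infty\le1.
\end{equation}
Its system matrix is nilpotent. A state $(a,0)\in\XSet$ lies in $\SSet_\infty$ if and only if $\|a+Eu\|_\infty\le1$ for some $u\in\USet$.

\emph{Part (a).} Choose an $m$-dimensional subspace $\VSet_0\subseteq\R^{p_0}$, an integer $r>2$, and $\ol a>1/\gamma$ such that
\begin{equation}
\label{eq:choiceSharp}
1+\Big(1-\frac2r\Big)\Big(1-\frac1{\gamma\ol a}\Big)\lambda(\VSet_0)>\frac1\gamma .
\end{equation}
Repeating every coordinate $r$ times embeds $\R^{p_0}$ isometrically into $\R^p$ with $p=rp_0$. The image $\VSet$ of $\VSet_0$ satisfies $\lambda(\VSet)\ge\lambda(\VSet_0)$, since projectors can be restricted to the embedded space. Let the columns of $E$ be a basis of $\VSet$. Choose the input bounds so large that $\|Eu\|_\infty\le\ol a+1$ forces $u$ into the interior of $\USet$.

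Suppose $\gamma\SSet_\infty\subseteq\DSet$. The first input for $x_0=(a,0)$ has the form $\proj_\USet(La)$. By our choice of $\USet$, the projection is inactive for $x_0\in\DSet$. With $\Pi:=-EL$, we obtain $\|(I-\Pi)a\|_\infty\le1/\gamma$ whenever $(a,0)\in\SSet_\infty$. This covers all $a$ in the unit cube and all $a\in\VSet$ with $\|a\|_\infty\le\ol a$. Hence, $\|I-\Pi\|_\infty\le1/\gamma$, and the restriction of $I-\Pi$ to $\VSet$ has norm at most $1/(\gamma\ol a)<1$. Therefore, $(\Pi|_\VSet)^{-1}\Pi$ is a well-defined projector onto $\VSet$, and
$$
\|\Pi\|_\infty\ge\Big(1-\frac1{\gamma\ol a}\Big)\lambda(\VSet_0).
$$
We conclude with a finite version of Daugavet's equation \cite{Daugavet1963}. The rows of $\Pi$ come in groups of $r$ identical rows. In a group with the largest absolute row sum, some index $i$ satisfies $|\Pi_{ii}|\le\|\Pi\|_\infty/r$. Row $i$ of $I-\Pi$ then shows
$$
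\frac1\gamma\ge\|I-\Pi\|_\infty\ge1+\Big(1-\frac2r\Big)\|\Pi\|_\infty,
$$
which contradicts~\eqref{eq:choiceSharp}.

\emph{Part (b).} Let $E$ be the vector of ones, $\ol a=2$, and $\ol u=1$. The idea is that the controller must react to a single outlier among the entries of $a$, whereas saturated linear forms are insensitive to one random coordinate (cf.\ the influence of variables on threshold functions in \cite{ODonnell2014}).

Fix $t\in(1,2\gamma)$ and $\eta:=\min\{(t-1)/2,\,\gamma-t/2\}$. Let $\xi\in\R^p$ have independent centered Gaussian entries with standard deviation $p^{-1/8}$. Let $i$ be uniform on $\{1,\dots,p\}$ and independent of $\xi$. Consider the initial states $(a^\pm,0)$ with $a^\pm:=\xi\pm te_i$, and denote their first inputs by $u^\pm$. If $\|\xi\|_\infty\le\eta$, both states lie in $\gamma\SSet_\infty$, as the input $\mp t/(2\gamma)$ for $a^\pm/\gamma$ shows. If they lie in $\DSet$, the constraint on $b_i(1)$ requires $u^+\le1-t+\eta$ and $u^-\ge t-1-\eta$. The probability of $\|\xi\|_\infty\le\eta$ tends to one as $p\to\infty$. For large $p$, the inclusion $\gamma\SSet_\infty\subseteq\DSet$ thus implies
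\begin{equation}
\label{eq:mustDiffer}
\E|u^+-u^-|\ge(t-1)/2 .
\end{equation}

We now bound the left-hand side for all parametrizations. For the plant~\eqref{eq:hardPlant}, column $\psi_k$ of $\Psi$ has ones at $\hat u(k)$ and $\hat b(k+1)$ and zeros elsewhere. Since $H$ is block diagonal, \eqref{eq:Theta} becomes
$$
\Theta=\sum_{k=0}^{N-1}\frac{\rho\,\psi_k\psi_k^\top}{\psi_k^\top H\psi_k+\rho(p+1)},\qquad\text{so that}\qquad\|\Theta\|_\infty\le1 .
$$
By~\eqref{eq:admm}, the iterates at time zero can be written as $s^{(j)}=L^{(j)}a+\beta^{(j)}$ with constant matrices $L^{(j)}$ and
$$
\beta^{(1)}=0,\qquad\beta^{(j+1)}=(I-\Theta)\beta^{(j)}+(2\Theta-I)z^{(j)}.
$$
From $\|z^{(j)}\|_\infty\le2$, we infer $\|\beta^{(j)}\|_\infty\le3\cdot2^j-6$. Let $\delta_j$ be the largest expected absolute difference between the values of an entry of $z^{(j)}$ for $a^+$ and $a^-$. Define $\delta_j'$ in the same way for $\beta^{(j)}$. Then,
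\begin{equation}
\label{eq:deltaRecursion}
\delta_1'=0,\qquad\delta_{j+1}'\le2\delta_j'+3\delta_j .
\end{equation}

Consider an entry of $z^{(j)}$ with $j\le M$, and let $l^\top$ be the corresponding row of $L^{(j)}$. Note that $\E|l_i|\le\|l\|_2/\sqrt p$. If $\|l\|_2\le p^{1/4}$, the expected difference is at most $\delta_j'+4p^{-1/4}$, because the projection is nonexpansive. Now let $\|l\|_2>p^{1/4}$. Both values sit at the same bound unless $|l^\top\xi|\le3\cdot2^M+2|l_i|$. Since $l^\top\xi$ is Gaussian and independent of $i$, this event has probability at most
$$
\frac{3\cdot2^M+2\,\E|l_i|}{p^{-1/8}\|l\|_2}\le2^{M+2}p^{-1/8},
$$
and the difference never exceeds $4$. In both cases, $\delta_j\le\delta_j'+\epsilon$ with $\epsilon:=2^{M+4}p^{-1/8}$. Together with~\eqref{eq:deltaRecursion}, this gives $\delta_{j+1}'+\epsilon\le5(\delta_j'+\epsilon)$ and finally
$$
\E|u^+-u^-|\le\delta_M\le5^{M-1}2^{M+4}p^{-1/8}.
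$$
For large $p$, this contradicts~\eqref{eq:mustDiffer}.
\end{proof}

\begin{rem}
The proof of (b) shows that guaranteeing a fixed $\gamma>1/2$ needs a number of iterations that grows at least like $\log n$. Diagonal preconditioning does not help. If $\rho$ is a positive diagonal matrix, then $\Theta=\Psi(\Psi^\top(H+\rho)\Psi)^{-1}\Psi^\top\rho$ still satisfies $\|\Theta\|_\infty\le1$ for this plant, and the proof is unchanged.
\end{rem}

\section{Guarantees with shorter horizons}
\label{sec:horizons}

The horizon in Theorem~\ref{thm:main} results from uniform approximation in $n$ variables and may be enormous. In this section, we derive explicit horizons for the reference set $\SSet_T$. Both results work with the affine sets
\begin{equation}
\label{eq:affine}
\ESet(x):=\{\Gamma(x,\ub)\,|\,u_k=L_kx\text{ for }k<D\}=r^0(x)+\WSet,
\end{equation}
where the $L_k$ are taken from Lemma~\ref{lem:prefix}. Here, $r^0(x)$ is the element of least Euclidean norm, which is linear in $x$, and $\WSet$ is a fixed subspace of dimension at most $Tm$. Since $\Gamma$ is injective, a point of $\ESet(x)$ determines its plan linearly. In view of Proposition~\ref{prop:pipeline}, it suffices to find a network of depth $D$ that maps every $x$ into $\ESet(x)$ and the states of interest into the unit cube.

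The benchmark in \cite{SDB} judges a parametrization by random initial states. If these are Gaussian and rare failures are accepted, the optimal factor is reached with a horizon that is quasi-polynomial in $q_T$ for fixed $m$ and fixed accuracy.

\begin{thm}
\label{thm:gauss}
Let $x_0$ be a nondegenerate centered Gaussian vector with $\E\|x_0\|_T^2\le1$. For $\epsilon,\delta\in(0,1)$, let
$$
\eta:=\frac{\epsilon}{2(1+\lambda_m)},\qquad J:=\Big\lceil\frac2{\eta^2}\ln\frac{4q_T}{\delta\eta^2}\Big\rceil .
$$
For every $\rho>0$ and $N\ge T+(2nJ)^{CJ}$, there is a stable parametrization with $M=1$ such that the probability of $x_0\in\frac{1-\epsilon}{1+\lambda_m}\SSet_T\setminus\DSet$ is at most $\delta$.
\end{thm}

\begin{proof}
We smooth by Gaussian noise and truncate the Hermite expansion, a standard device in learning theory \cite{ODonnell2014}. The point is that convexity keeps the smoothed plan almost admissible. All $L^2$ norms refer to the law of $x_0$.

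Take $D=1$ in~\eqref{eq:affine} and put $\beta:=1+\lambda_m$. Among the minimizers of $\|\cdot\|_\infty$ on $\ESet(x)$, let $r(x)$ have the least Euclidean norm. This map is odd and semialgebraic, and $\|r(x)\|_\infty\le\beta\|x\|_T$ by Lemma~\ref{lem:prefix}. With $\tau:=(1+\eta^2)^{-1/2}$, define
$$
\tilde r(x):=\tau^{-1}\,\E\,r(\tau x+\tau\eta x_0).
$$
Then, $\tilde r(x)\in\ESet(x)$ and
\begin{equation}
\label{eq:smoothBound}
\|\tilde r(x)\|_\infty\le\beta\|x\|_T+\epsilon/2 .
\end{equation}
By Mehler's formula \cite[Ch.~4]{Janson1997}, the passage from $r$ to $\tilde r$ multiplies the Hermite component of degree $k$ by $\tau^{k-1}$. Only odd degrees occur. Each entry of $\tilde r$ is therefore within $L^2$ distance $\beta\tau^J$ of an odd polynomial of degree at most $J$ and norm at most $\beta$.

We next construct a space $\HSet$, spanned by the linear forms and $(2nJ)^{O(J)}$ functions $\sat(a^\top x)$, such that every odd polynomial of degree at most $J$ and unit norm is within distance $2^{-J}\le\tau^J$ of $\HSet$. In linear coordinates $g$ in which $x_0$ is standard normal, such a polynomial is a combination of at most $(n+1)^J$ products of monic Hermite polynomials $\He_j$, with coefficients of modulus at most one. Such a product is the Wick product of some coordinates $g_{i_1},\dots,g_{i_k}$ \cite[Ch.~3]{Janson1997}. By polarization, it equals
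$$
\frac1{2^kk!}\sum_{\omega\in\{-1,1\}^k}\omega_1\cdots\omega_k\,\|v_\omega\|_2^k\,\He_k\Big(\frac{v_\omega^\top g}{\|v_\omega\|_2}\Big),\qquad v_\omega:=\sum_{j=1}^k\omega_je_{i_j},
$$
where terms with $v_\omega=0$ are omitted. The moduli of these coefficients sum to at most $k^k/k!\le e^J$. It thus suffices to approximate each $\He_k$ with odd $k\le J$ within $(6n+6)^{-J}$ in the one-dimensional Gaussian $L^2$ norm. To this end, interpolate $\He_k$ linearly on a uniform symmetric grid in $[-10nJ,10nJ]$ and continue by constants. Because of $|\He_k(t)|\le(|t|+k)^k$, the Gaussian tail contributes less than half of the permitted error. Because of $\He_k'=k\,\He_{k-1}$, a grid of $(2nJ)^{O(J)}$ points does the same inside the interval. The interpolant is a combination of as many saturations, which yields $\HSet$.

Let $\hat r$ be the entrywise orthogonal projection of $\tilde r$ onto $\HSet$. This operation fixes linear maps and preserves linear relations among the entries. Hence, $\hat r(x)\in\ESet(x)$ almost everywhere and, by continuity, everywhere. Moreover,
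$$
\E\|\hat r(x_0)-\tilde r(x_0)\|_2^2\le q_T(2\beta\tau^J)^2\le4q_T\beta^2e^{-J\eta^2/2}\le\delta\epsilon^2/4 .
$$
By Markov's inequality, $\|\hat r(x_0)-\tilde r(x_0)\|_\infty\le\epsilon/2$ with probability at least $1-\delta$. In this event, \eqref{eq:smoothBound} gives $\|\hat r(x_0)\|_\infty\le1$ whenever $\beta\|x_0\|_T\le1-\epsilon$. Since a network of depth one computes $\hat r$, Proposition~\ref{prop:pipeline} completes the proof.
\end{proof}

The second result has no exceptional states and needs only a polynomial horizon. Here, the controller runs an accelerated gradient method while it applies the linear inputs from Lemma~\ref{lem:prefix}.

\begin{thm}
\label{thm:poly}
Let $\ell:=\log_2(24q_T)$. For every $\rho>0$ and $N\ge Cq_T\sqrt{Tm}\,\ell^4$, there is a stable parametrization with $M=1$ such that
$$
\gamma\SSet_T\subseteq\DSet\qquad\text{for}\qquad\gamma=\frac{1}{C\,m^{3/4}\,T^{1/4}\,\ell^{5/2}} .
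$$
\end{thm}

The required solver is provided by the next lemma. Its square-root dependence on the dimension is due to Nesterov \cite{Nesterov2008}, and the iteration is of the type used in \cite{Auslender2006}. We give a version that uses only saturations and constant coefficients.

\begin{lem}
\label{lem:solver}
For $d\ge1$, there is an integer $D=O(\sqrt d\,\ell^3)$, depending only on $d$ and $q_T$, with the following property. Let $\ESet(x)=r^0(x)+\WSet\subseteq\R^{q_T}$ with $r^0$ linear and orthogonal to $\WSet$, and with $\dim\WSet\le d$. Then, some network of depth $D$ and size $O(Dq_T\ell)$ maps every $x$ to a point $r\in\ESet(x)$, and $\|r\|_\infty\le\ell$ whenever $\ESet(x)$ meets the unit cube.
\end{lem}

\begin{proof}
By John's theorem \cite[Ch.~III.B]{Wojtaszczyk1991}, $\WSet$ carries an inner product whose norm satisfies $\|h\|_\infty\le|h|\le\sqrt d\,\|h\|_\infty$. Gradients are taken in $\WSet$ with respect to it. Define $\psi$ by $\psi(0)=1$, $\psi'(0)=0$, and $\psi''(t)=2^{\lfloor|t|\rfloor}$. Integrating $2^{|t|-1}\le\psi''(t)\le2^{|t|}$ gives
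\begin{equation}
\label{eq:psi}
2^{|t|-1}\le\psi(t)\le3\cdot2^{|t|},\qquad|\psi'(t)|\le2\cdot2^{|t|}.
\end{equation}
Put $\varphi(r):=\sum_i\psi(r_i)$ and $c:=12q_T$. Then, $\varphi\le c/2$ on the unit cube. Moreover, $\varphi(r)\le c$ implies $\|r\|_\infty\le\ell$ and $\varphi((1+1/\ell)r)\le12c$.

We first describe one phase. Let $\ESet$ be a translate of $\WSet$ that meets the unit cube, and let $r_0\in\ESet$ satisfy $\varphi(r_0)\le12c$ and $\|r_0\|_\infty\le\ell+1$. We will find $\ol r\in\ESet$ with $\varphi(\ol r)\le c$. The minimizer $r^\ast$ of $\varphi$ on $\ESet$ has the value $\varphi^\ast\le c/2$, so that $|r_0-r^\ast|\le3\ell\sqrt d$. With $\kappa:=500c$, $\theta:=1/(48\ell\sqrt d)$, and $v_0:=r_0$, iterate
$$
y_j=(1-\theta)r_j+\theta v_j,\qquad v_{j+1}=v_j-\frac{\nabla\varphi(y_j)}{\theta\kappa},\qquad r_{j+1}=(1-\theta)r_j+\theta v_{j+1}.
$$
We show by induction that $U_j:=\varphi(r_j)+\frac12\theta^2\kappa|v_j-r^\ast|^2$ satisfies
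\begin{equation}
\label{eq:energy}
U_{j+1}\le U_j-\theta(\varphi(r_j)-\varphi^\ast).
\end{equation}
If this holds for all earlier indices, then $U_j\le\dots\le U_0\le13c$. Thus, $\varphi(r_j)\le13c$ and $\theta|v_i-r^\ast|\le1/4$ for $i\le j$. Since $r_j$ is a convex combination of these $v_i$, we get $|y_j-r_j|\le1/2$. By~\eqref{eq:psi}, every $y$ with $|y-r_j|\le1$ satisfies $\sum_i2^{|y_i|}\le52c$. On this ball, the gradient of $\varphi$ is therefore bounded by $104c$ and Lipschitz with constant $52c\le\kappa$. In particular, $|r_{j+1}-y_j|\le104c/\kappa<1/2$, so $r_{j+1}$ lies in the ball. Writing $g:=\nabla\varphi(y_j)$ and using convexity at $r_j$ and $r^\ast$, we find
\begin{align*}
\varphi(r_{j+1})&\le\varphi(y_j)+\langle g,r_{j+1}-y_j\rangle+\tfrac12\theta^2\kappa|v_{j+1}-v_j|^2\\
&\le(1-\theta)\varphi(r_j)+\theta\varphi^\ast+\theta\langle g,v_{j+1}-r^\ast\rangle+\tfrac12\theta^2\kappa|v_{j+1}-v_j|^2 .
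\end{align*}
As $g=\theta\kappa(v_j-v_{j+1})$, the last two terms equal $\frac12\theta^2\kappa(|v_j-r^\ast|^2-|v_{j+1}-r^\ast|^2)$. This proves~\eqref{eq:energy}. Summing it, we see that the average $\ol r$ of the first $\lceil26/\theta\rceil$ points $r_j$ satisfies $\varphi(\ol r)\le\varphi^\ast+c/2\le c$.

Now assume that $\ESet(x)$ meets the unit cube. The same then holds for $\ESet(\tau x)$ with $0<\tau\le1$. Let $J=O(\ell^2)$ be the least integer with $\tau:=(1+1/\ell)^{-J}\le q_T^{-1/2}$. The point $r^0(\tau x)$ has Euclidean norm at most one, so its value is at most $c$. Starting there, we repeat the following $J$ times: multiply the current point by $1+1/\ell$ and run one phase. The result lies in $\ESet(x)$ and satisfies $\varphi\le c$, as required.

In total, there are $D=O(\sqrt d\,\ell^3)$ gradient evaluations, and all other operations are linear. The entries of $y_j$ have modulus at most $\ell+5$. On this range, $\psi'(t)$ is a linear combination of the functions $\sat(t/i)$ with $i=1,\dots,\lceil\ell\rceil+5$. Using this combination in place of $\psi'$, each gradient evaluation becomes one layer of~\eqref{eq:network} of dimension $O(q_T\ell)$. Since all gradient steps lie in $\WSet$, the output belongs to $\ESet(x)$ for every $x$.
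\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:poly}]
Take $D$ from Lemma~\ref{lem:solver} with $d=Tm$, and let $\gamma_0:=1/(\ell(1+\sqrt{Dm}))$. This number is at least the stated $\gamma$. If $D\ge T$, Lemma~\ref{lem:prefix} yields an entirely linear plan that is admissible on $\gamma_0\SSet_T$. Otherwise, the same lemma shows that $\ESet(\ell x)$ from~\eqref{eq:affine} meets the unit cube for all $x\in\gamma_0\SSet_T$. We apply the network from Lemma~\ref{lem:solver} to $\ell x$ and divide its output by $\ell$. In both cases, Proposition~\ref{prop:pipeline} applies, and $n+Tm\le q_T$ gives the bound on $N$.
\end{proof}

The factor $T^{-1/4}$ has to be compared with what is possible in the linear regime, where the guarantees of \cite{SDB} hold. The following example uses the standard trace estimate for projectors and applies to linear controllers of any order.

\begin{prop}
\label{prop:linear}
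For every prime $T\equiv1\pmod4$, there is a controllable plant with one input and $n=(T-1)/2$ states that has the following property. If inputs $u(k)$ that depend linearly on $x_0$ generate admissible trajectories for all $x_0\in\gamma\SSet_T$, then $\gamma\le10/\sqrt T$.
\end{prop}

\begin{proof}
Index $\R^T$ modulo $T$, let $\Sigma$ be the cyclic shift $e_i\mapsto e_{i+1}$, and let $\chi_{ij}$ be the Legendre symbol of $i-j$. The matrix $\chi$ is symmetric, commutes with $\Sigma$, has trace zero, and satisfies $\chi^2=TI-\mathbf 1\mathbf 1^\top$. Its eigenspace $\VSet$ for $\sqrt T$ therefore has dimension $n$. Let $\Pi$ be the orthogonal projector onto $\VSet$. In any basis of $\VSet$, consider $A=2^{1/T}\Sigma|_\VSet$, $B=\Pi e_0$, and $\ol u=1$. The plant is controllable because the vectors $\Sigma^kB=\Pi e_k$ span $\VSet$. Every bounded trajectory satisfies
\begin{equation}
\label{eq:paley}
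x_0=-\sum_{k\ge0}A^{-k-1}Bu(k)=\Pi\Big(-\sum_{k\ge0}2^{-(k+1)/T}u(k)\,e_{-k-1}\Big).
\end{equation}
The first $T$ weights are at least $1/2$. Hence, each $\Pi v$ with $\|v\|_\infty\le1/2$ can be steered to zero in $T$ steps. We choose $\XSet$ large enough to contain these trajectories, so that $\Pi v\in\SSet_T$.

For linear inputs as in the statement, the bracket in~\eqref{eq:paley} defines a linear map $\Xi:\VSet\to\R^T$ with $\Pi\,\Xi=I$ and $\|\Xi x_0\|_\infty\le2$ on $\gamma\SSet_T$. Thus, $\|\Xi\Pi\|_\infty\le4/\gamma$. Since $|\chi_{ij}|\le1$,
$$
n\sqrt T=\sqrt T\,\tr(\Xi\Pi)=\tr(\Xi\Pi\chi)\le T\|\Xi\Pi\|_\infty\le4T/\gamma,
$$
and the claim follows from $T\ge5$.
\end{proof}

For these plants, with $Q=I$ and a box $\TSet$, we have $q_T\le T^2$. A linear closed loop thus covers at most a multiple $O(n^{-1/2})$ of $\SSet_T$. One iteration with active projections covers a multiple $n^{-1/4}$, up to logarithms, with a polynomial horizon, and almost $1/2$ with a sufficiently long one.

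\section{The double integrator benchmark}
\label{sec:benchmark}

The factor $1/2$ refers to the worst plant. The benchmark in \cite{SDB} is the double integrator
$$
x_1^+=x_1+x_2+u/2,\qquad x_2^+=x_2+u,\qquad|x_1|\le25,\quad|x_2|\le5,\quad|u|\le1,
$$
with $N=5$. None of the parametrizations with $M=1$ tested there stabilizes all $500$ sampled states, although all of them lie in $\SSet_\infty$. We show that a designed warm start achieves $\DSet=\SSet_\infty$ with the same $N$ and any $\rho$.

By Proposition~\ref{prop:realization} with $V_s=V_z=0$, one iteration realizes $u=-\sat(e)$ with $e:=x_2+x_1/10$. Within $j$ steps, the inputs change the position by at most $j^2/2$. Hence, $\SSet_\infty$ is contained in
$$
\Omega:=\{x\,|\,|x_2|\le5,\ g_j(x)\le25,\ g_j(-x)\le25\ \text{ for all }j\ge0\},
$$
where $g_j(x):=x_1+jx_2-j^2/2$ and $j$ is an integer. The set $\Omega\subseteq\XSet$ is invariant. To see this, let $x\in\Omega$ and $v:=-x_1/10\in[-2.5,2.5]$. The velocity $x_2^+$ lies between $x_2$ and $v$. If $u=-1$, then $g_j(x^+)=g_{j+1}(x)$. Otherwise, $x_2\le v+1$ and $x_2^+\le v$, which gives $g_j(x^+)\le(j-9)v+(1-j^2)/2\le23$. The conditions on $-x^+$ follow by symmetry.

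For convergence, note that $e^+=e+x_2/10-1.05\,\sat(e)$. Since $|x_2|\le5$, every trajectory in $\Omega$ reaches the strip $|e|\le1$ and stays there. In the strip, the dynamics are linear with the Schur polynomial $\zeta^2-0.95\zeta+0.05$. Consequently, $\DSet=\Omega=\SSet_\infty$.

\section{Conclusions and outlook}
\label{sec:conclusions}

We studied real-time ADMM with freely designed linear warm starts for undisturbed linear systems with symmetric box constraints. One iteration per time step realizes every recursion with one layer of saturations. For long horizons, its domain of attraction is therefore limited essentially only by the first input, and the worst-case scaling factor with respect to $\SSet_\infty$ is exactly $1/(1+\lambda_m)$. For single-input plants, no fixed number of iterations has a better worst-case factor than one iteration. In comparison with \cite{SDB}, these guarantees reach beyond the linear regime and do not depend on the plant.

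Several questions remain open. First, we do not know whether a polynomial horizon permits a constant factor without exceptional states. Second, Theorem~\ref{thm:sharp} does not determine the optimal factor if both $m$ and $M$ exceed one. Third, our controllers commit to a plan computed from $x_0$, and comparable guarantees under large persistent disturbances would need a different construction. Fourth, asymmetric constraints and bounds on the closed-loop cost are not covered.

\end{document}
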